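# Fast Dynamic Regret without Linear Structure: Optimal Rates in Hadamard Spaces and the Price of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex losses on a Euclidean domain, the optimal dynamic regret is $\widetilde\Theta(T^{1/3}P_T^{2/3})$, where $P_T$ is the path length of the comparators. The known proofs rely on linear structure, which is missing on manifolds, on trees and in Wasserstein space. We give a reduction that uses only distances and geodesics. Its key idea is to start local learners at centers of the algorithm's own recent points, so that strong convexity on one time interval pays for the initialization on the next. With full information, we obtain $O(\log T+T^{1/3}P_T^{2/3})$ dynamic regret in *every* Hadamard space. The bound is optimal up to a universal constant, depends on neither dimension nor curvature, and needs no knowledge of $P_T$. With gradient feedback, curvature matters. Over Hadamard manifolds of curvature at least $-\kappa$, with one batch of $O(\log T)$ gradient queries per round, the minimax dynamic regret is
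$$\Theta\Big(\min\big\{T,\ \log T+T^{1/3}P_T^{2/3}+\sqrt\kappa\,(1+P_T)\big\}\Big).$$
Allowing $k$ successive batches divides the last term by $k$, which is optimal up to a factor $\log(2k)$. Finally, some geometric hypothesis is necessary: general geodesic spaces can force $\Omega(\sqrt{TP_T})$ regret.

## 1 Introduction

In online convex optimization, a learner picks $x_t$ from a domain $\mathcal X$ at each round $t$ and then pays a convex loss $f_t(x_t)$. When the environment drifts, performance is measured by the dynamic regret against a comparator sequence, in terms of the path length of that sequence (Zinkevich, 2003):
$$\text{D-Reg}_T(u_{1:T})=\sum_{t=1}^T\big[f_t(x_t)-f_t(u_t)\big],\qquad P_T=\sum_{t=2}^T d(u_t,u_{t-1}).$$
Here $d$ is the metric of $\mathcal X$.

In Euclidean space, the optimal rate for convex losses is $\sqrt{T(1+P_T)}$ (Zhang et al., 2018). Strong convexity improves it to $T^{1/3}P_T^{2/3}$, up to logarithms (Baby and Wang, 2021; 2022). Wang et al. (2026a) recently found a short explanation. They replace the comparators by an unbiased random sequence that rarely switches and lives in an enlarged domain. The first-order error of this replacement vanishes in expectation.

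This explanation suggests that the fast rate is a property of vector spaces. However, many objects that one wants to track have other geometries, including covariance matrices, hyperbolic embeddings, phylogenetic trees and probability distributions. To our knowledge, the best guarantee against arbitrary comparators on Hadamard manifolds is the convex rate multiplied by a curvature factor (Hu et al., 2023). It has been unclear whether the fast rate survives without linear structure, and what curvature costs.

We answer both questions. Our contributions are as follows.

- We give a reduction, valid in any geodesic space, that turns a one-step descent inequality into the fast dynamic regret rate. It never leaves the domain.
- With full information, we obtain the minimax rate, up to a universal constant, in every Hadamard space. The upper bound also holds in Wasserstein space, but fails in general geodesic spaces.
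- With one batch of gradient queries per round, we show that curvature costs an *additive* $\Theta(\sqrt\kappa(1+P_T))$. The lower bound holds for randomized learners and exact oracles. We also determine how this cost falls with the number of batches, and nearly attain it with a single gradient when a bound on $P_T$ is known.

## 2 Related Work

**Table 1.** Bounds for 1-strongly convex, 1-Lipschitz losses, with $\Lambda=\log(2T)+T^{1/3}P_T^{2/3}$. Manifolds have sectional curvature in $[-\kappa,0]$. Hu et al. need only convexity.

| Work | Domain | Feedback per round | Dynamic regret |
|---|---|---|---|
| Wang et al. (2026a) | Euclidean | one gradient | $O(\log T+T^{1/3}P_T^{2/3}\log^{4/3}T)$ |
| Hu et al. (2023) | Hadamard manifold | $O(\log T)$ gradients | $O(\sqrt{(1+\sqrt\kappa)T(1+P_T)})$ |
| Theorem 4 | any Hadamard space | full information | $O(\Lambda)$ |
| Theorem 5 | Hadamard manifold | $k$ batches | $O(\Lambda+\sqrt\kappa(1+P_T)/k)$ |
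| Theorem 6 (known $P_T$) | Hadamard manifold | one gradient | $O(\Lambda+\sqrt\kappa(1+P_T\log(2+\kappa)))$ |
| Theorem 7 | hyperbolic ball | $k$ batches | $\Omega\big(\min\{T,\Lambda+\frac{\sqrt\kappa(1+P_T)}{k\log(2k)}\}\big)$ |

**Dynamic regret with curved losses.** Baby and Wang (2021; 2022) analyze the KKT conditions of an offline problem. Wang et al. (2026a) and Wang, Zhao and Zhou (2026b) reduce dynamic regret to switching or interval regret on an enlarged ball. The latter also show that optimal interval regret on the original domain does not imply optimal dynamic regret. Li et al. (2026) determine the dimension dependence for exp-concave losses. All these results are Euclidean.

We use several known tools: dyadic intervals (Daniely et al., 2015), a tree prior on partitions (Veness et al., 2013), adaptive partitions (Birman and Solomyak, 1967), and negative variance terms in aggregation (van der Hoeven et al., 2022). Data-driven restarts for stochastic forecasting appear in Baby and Wang (2019).

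**Learning on curved spaces.** Zhang and Sra (2016) proved the comparison inequality behind Riemannian gradient descent. It gives $O((1+\sqrt\kappa)\log T)$ static regret for strongly convex losses (X. Wang et al., 2023). Proximal steps are known to avoid curvature factors (Bačák, 2014; Roux et al., 2025). Paris (2021) studies exponential weights in metric spaces.

The idea that exponential volume growth hides a minimizer from local queries is due to Hamilton and Moitra (2021), for noisy oracles, and Criscitiello and Boumal (2022), for deterministic algorithms. Our lower bound builds on this idea.

## 3 Reduction via Anchored Local Learners

### 3.1 Preliminaries

**Assumption 1.** $(\mathcal X,d)$ is a metric space. For each $x,y\in\mathcal X$, a constant-speed shortest path $\gamma_{x,y}:[0,1]\to\mathcal X$ from $x$ to $y$ is fixed.

**Assumption 2.** Each loss is $G$-Lipschitz and $\lambda$-strongly convex, meaning that
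$$f(\gamma_{x,y}(s))\le(1-s)f(x)+sf(y)-\tfrac\lambda2s(1-s)\,d^2(x,y)\qquad(0\le s\le1).$$

We take $G=\lambda=1$ throughout. The general case follows by multiplying distances by $\lambda/G$ and losses by $\lambda/G^2$. Adding the inequalities at $s$ and $1-s$ gives $s(1-s)d^2(x,y)\le2s\,d(x,y)$. Hence $\operatorname{diam}\mathcal X\le2$.

All constants hidden in $O$, $\Omega$ and $\Theta$ are universal. We write
$$\Lambda(T,P)=\log(2T)+T^{1/3}P^{2/3}.$$

**Definition 1.** A *Hadamard space* is a complete geodesic space in which $\frac12d^2(\cdot,z)$ is 1-strongly convex for every $z$.

Examples include closed convex subsets of Hilbert spaces, of complete metric trees, and of Hadamard manifolds. The latter are complete, simply connected Riemannian manifolds of nonpositive curvature. See Bačák (2014) for background.

**Definition 2.** A *step map with defect $\zeta\ge0$* takes a loss $f$, a point $y$ and a step size $\eta>0$. It returns $y^+=\mathsf S_\eta(f,y)\in\mathcal X$ such that, for every $u\in\mathcal X$,
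$$f(y)-f(u)+\tfrac14d^2(y,u)\le\frac{d^2(y,u)-d^2(y^+,u)}{2\eta}+3\eta+\zeta^2\eta^2. \tag{1}$$

### 3.2 Reducing Dynamic Regret to Local Problems

**Unbiased random sequences.** The Euclidean reduction uses the fact that a centered perturbation of size $\varepsilon$ changes a quadratic loss by $O(\varepsilon^2)$ in expectation. This fails in a tree with three legs meeting at $o$. Let $V$ be uniform on the three points at distance $\varepsilon$ from $o$. Its barycenter is $o$, yet for $d(o,z)\ge\varepsilon$,
$$\mathbb E\,d^2(V,z)-d^2(o,z)=\tfrac23\varepsilon\,d(o,z)+\varepsilon^2.$$
Balancing a first-order error $T\varepsilon$ against $P_T/\varepsilon$ switches gives only $\sqrt{TP_T}$.

**Technical contributions.** We leave the comparators unchanged and split time into intervals on which they move little. On each interval, a local learner starts at a point $a$, its *anchor*.

The first difficulty is that comparator movement is charged in proportion to the learner's distance from the comparator. We control this distance by the following *reset rule*. Start with $y_1=a$ and radius $r=0$. Given a proposal $y_t^+$:

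- If $d(y_t^+,a)\le r$, set $y_{t+1}=y_t^+$.
- Otherwise, set $y_{t+1}=a$ and $r=2d(y_t^+,a)$.

**Lemma 1.** In any metric space, for any proposals and any $u_1,\dots,u_n$ of path length $p$, the reset rule ensures
$$\sum_{t=1}^n\big[d^2(y_t,u_t)-d^2(y_t^+,u_t)\big]\le5\big(d(a,u_1)+2p\big)^2.$$

The second difficulty is to find an anchor near the unknown comparator. The next lemma aggregates the local learners and earns a bonus for their distance from a known reference point $z$.

**Lemma 2.** From points $y_i$ and positive probabilities $p_i$, one can compute $x,z\in\mathcal X$ such that every loss $f$ satisfies
$$\sum_ip_i\,e^{-\ell(y_i)/32}\le e^{-f(x)/32},\qquad\text{where }\ \ell(y)=f(y)-\tfrac1{16}d^2(y,z).$$

Together with (1), this puts the term $-\frac1{20}\sum_td^2(z_t,u_t)$ in the regret bound. We therefore build anchors from recent reference points. If an anchor is far from the comparator, the algorithm has already earned enough to pay for it.

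Call $a$ a *center* of $(z_t)_{t\in W}$ if
$$d^2(a,u)\le\frac{10}{|W|}\sum_{t\in W}d^2(z_t,u)\qquad\text{for all }u\in\mathcal X. \tag{2}$$
Centers always exist. Let $a$ be the point among the $z_s$ that minimizes $\sum_td^2(z_s,z_t)$. Averaging over $s$ gives $\sum_td^2(a,z_t)\le4\sum_td^2(z_t,u)$. Then (2) follows from $d^2(a,u)\le2d^2(a,z_t)+2d^2(z_t,u)$.

**Theorem 3.** Under Assumptions 1 and 2, run Algorithm 1 below with a step map of defect $\zeta$. For every $T$ and every comparator sequence,
$$\text{D-Reg}_T(u_{1:T})=O\big(\Lambda(T,P_T)+\zeta(1+P_T)\big).$$

**Remark.** The algorithm is deterministic and does not know $T$, $P_T$ or $\zeta$. The bound therefore also holds for adaptively chosen losses.

## 4 Methods

Let $\mathcal D$ consist of the integer intervals $I=(s,s+n]$, where $n$ is a power of two and $s$ is a positive multiple of $n$. Each round $t\ge2$ lies in $\lceil\log_2t\rceil$ of them. For such an interval, put
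$$W_I=(s-\lceil n/2\rceil,\,s],\qquad \pi(I)=\frac{n}{2\nu(s)},$$
where $\nu(s)$ is the largest power of two dividing $s$. The values $\pi(I)$ of intervals with a common start sum to less than one.

> **Algorithm 1: Anchored aggregation**
>
> Play any $x_1$. Set $z_1=x_1$ and $Q=1$. For $t=2,3,\dots$:
>
> 1. For each $I\in\mathcal D$ whose first round is $t$, let $a_I$ be a center of $(z_s)_{s\in W_I}$. Start a local learner at $y_t^I=a_I$, with radius $0$ and weight $w_I=\pi(I)Q$.
> 2. Apply Lemma 2 to $(y_t^I)_{I\ni t}$, with probabilities proportional to $w_I$. Obtain $x_t,z_t$ and play $x_t$.
> 3. Let $\ell_t(y)=f_t(y)-\frac1{16}d^2(y,z_t)$. For each $I\ni t$, multiply $w_I$ by $e^{-\ell_t(y_t^I)/32}$.
> 4. For each $I\ni t$, apply the reset rule to the proposal $\mathsf S_{4000/|I|}(f_t,y_t^I)$.
> 5. Set $Q$ to the total weight of the intervals ending at $t$.

In a Hadamard space, recursively taking midpoints over the two halves of $W_I$ gives a center, by convexity of $d^2(\cdot,u)$. The algorithm then stores $O(\log T)$ points. Each round uses $O(\log T)$ steps and $O(\log^2T)$ distance and geodesic evaluations.

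### 4.1 Full Information

**Theorem 4.** Under Assumptions 1 and 2, a step map with defect $0$ exists in each of the following cases.

(a) $\mathcal X$ is a Hadamard space.

(b) $\mathcal X$ is the 2-Wasserstein space over a compact convex Euclidean set, and the losses are 1-strongly convex along all generalized geodesics (Ambrosio et al., 2008, §9.2).

(c) Each loss $f$ has a gradient flow from every starting point. That is, there is a locally absolutely continuous curve $(y_s)_{s\ge0}$ from that point such that, for all $u$ and almost every $s$,
$$\tfrac12\tfrac{d}{ds}d^2(y_s,u)+\tfrac12d^2(y_s,u)\le f(u)-f(y_s).$$

In each case Algorithm 1 ensures $\text{D-Reg}_T=O(\Lambda(T,P_T))$. For general $G$ and $\lambda$, this is
$$O\Big(\frac{G^2}{\lambda}\log(2T)+\Big(\frac{G^4TP_T^2}{\lambda}\Big)^{1/3}\Big).$$

**Remark.** In (a) and (b), the step is the proximal map. Case (c) makes no assumption on the sign of the curvature. Even in Euclidean space, the bound removes the factor $\log^{4/3}T$ from the path term of Wang et al. (2026a).

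**Remark.** Let $Y_t$ be independent random points with Fréchet means $u_t$, in a separable Hadamard space of diameter at most one. For $f_t=\frac12d^2(\cdot,Y_t)$, strong convexity gives $\mathbb E[f_t(x)-f_t(u_t)]\ge\frac12d^2(x,u_t)$. Thus
$$\mathbb E\sum_td^2(x_t,u_t)=O(\Lambda(T,P_T)).$$
Lin and Müller (2021) study the offline version of this estimation problem under metric entropy conditions. None are needed here.

### 4.2 Gradient Feedback

Let $\mathcal X$ be a closed convex subset of a Hadamard manifold with sectional curvature in $[-\kappa,0]$. A query at $y\in\mathcal X$ returns $f_t(y)$ and a subgradient of norm at most one.

In the *$(k,m)$ model*, the learner first plays $x_t$. It then submits $k$ successive batches of at most $m$ queries to $f_t$. Each batch may depend on all earlier answers.

We use the step map that performs $k$ projected subgradient steps:
$$v_0=y,\qquad v_{i+1}=\Pi_{\mathcal X}\exp_{v_i}\!\big(-\tfrac\eta kg_i\big),\qquad \mathsf S_\eta(f,y)=v_k, \tag{3}$$
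where $g_i$ is the subgradient returned at $v_i$.

**Theorem 5.** The map (3) has defect $\sqrt\kappa/k$. Hence, in the $(k,\lceil\log_2T\rceil)$ model, Algorithm 1 ensures
$$\text{D-Reg}_T(u_{1:T})=O\Big(\Lambda(T,P_T)+\frac{\sqrt\kappa}{k}(1+P_T)\Big)$$
for every comparator sequence, without knowing $\kappa$ or $P_T$.

If $\kappa$ and a path budget $P\le T$ are known, a single subgradient at the played point is nearly enough. Put
$$\zeta=\sqrt\kappa,\qquad \Psi(n)=512\Big(1+\frac{\zeta^2}{n}\Big),\qquad \bar n=\max\big\{2(1+\zeta)^2,\ (T/P)^{2/3}\big\},$$
with $\bar n=\infty$ if $P=0$.

> **Algorithm 2: Gradient descent with forgetting**
>
> Choose any $x_0=x_1$, and give round $0$ the weight $w_0=1+\zeta$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and observe a subgradient $g_t$ there. Set $w_t=1$ and $n_t=\sum_{s\le t}w_s$.
> 2. Set $x_{t+1}=\Pi_{\mathcal X}\exp_{x_t}(-4g_t/n_t)$ and $V_t=\sum_{s\le t}w_s\,d^2(x_s,x_{t+1})$.
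> 3. If $V_t>\Psi(n_t)$ or $n_t>\bar n$, halve all weights.

**Theorem 6.** For every comparator sequence with $P_T\le P$, Algorithm 2 ensures
$$\text{D-Reg}_T(u_{1:T})=O\Big(\Lambda(T,P)+\sqrt\kappa\,\big(1+P\log(2+\kappa)\big)\Big).$$

### 4.3 Lower Bounds

We say that a domain *forces* regret $R$ if, for every randomized learner, some fixed losses satisfying Assumption 2 and some comparators with $P_T\le P$ give expected dynamic regret at least $R$.

**Theorem 7.** Let $0\le P\le T$.

(a) With full information, every Hadamard space with diameter in $[\frac12,1]$ forces $\Omega(\Lambda(T,P))$.

(b) For all $\kappa>0$ and $k,m\ge1$, a ball in the hyperbolic space of curvature $-\kappa$ and dimension $O(\log(2m+\kappa))$ forces
$$\Omega\Big(\min\Big\{T,\ \Lambda(T,P)+\frac{\sqrt\kappa\,(1+P)}{k\log(2k)}\Big\}\Big)$$
in the $(k,m)$ model. This holds for any oracle whose answer depends only on the loss in an arbitrarily small neighborhood of the query.

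(c) With full information, some space satisfying Assumption 1 forces $\sqrt{TP}/16$.

**Remark.** Theorem 4(a), and Theorem 5 with $k=1$, are thus optimal up to constants, given the trivial bound $2T$. For $P=0$, Theorems 6 and 7 show that the minimax static regret with one gradient per round is $\Theta(\min\{T,\log(2T)+\sqrt\kappa\})$.

The two feedback models can be very far apart. For $\kappa=T^2$ and $P=0$, full information gives $O(\log T)$ regret, while one batch of gradients per round gives $\Omega(T)$.

## 5 Theoretical Analysis

We prove Lemmas 1 and 2, Theorem 3 and Theorem 7(b) here. The remaining proofs are in the appendix.

### 5.1 Proof of Lemma 1

Let $B=d(a,u_1)+p$, so that $d(a,u_t)\le B$ for all $t$. Let $e_1,e_2,\dots$ be the values of $d(y_t^+,a)$ at the resets. Let $e$ be the last one, with $e=0$ if there is none. Since $e_{j+1}>2e_j$, we have $\sum_je_j\le2e$. Every $y_t$ lies within $2e$ of $a$.

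Telescoping and the triangle inequality give
$$\sum_t\big[d^2(y_t,u_t)-d^2(y_{t+1},u_t)\big]\le B^2+\sum_{t\ge2}\big[d^2(y_t,u_t)-d^2(y_t,u_{t-1})\big]\le B^2+2(2e+B)p.$$

The points $y_{t+1}$ and $y_t^+$ differ only at resets. At the $j$-th reset, $d(y_t^+,u_t)\ge|e_j-d(a,u_t)|$, so
$$d^2(y_{t+1},u_t)-d^2(y_t^+,u_t)\le2e_jB-e_j^2.$$
These terms sum to at most $4eB-e^2$. The total is at most
$$(B+p)^2+4e(B+p)-e^2\le5(B+p)^2.\qquad\blacksquare$$

### 5.2 Proof of Lemma 2

Let $V=\sum_{i,j}p_ip_j\,d^2(y_i,y_j)$. Choose $z$ among the $y_j$ to minimize $\sum_ip_id^2(y_i,z)$. This minimum is at most $V$.

To define $x$, give the midpoint of $y_i$ and $y_j$ the weight $p_ip_j$. Repeatedly replace two weighted points $(v,q)$ and $(v',q')$ by the point $\gamma_{v,v'}(q'/(q+q'))$ with weight $q+q'$, until one point $x$ remains. By convexity, merging never increases the weighted loss. Strong convexity at the midpoints then gives
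$$f(x)\le\sum_ip_if(y_i)-V/8.$$

Put $r_i=f(z)-\ell(y_i)$. Since $\operatorname{diam}\mathcal X\le2$, we have $|r_i|\le\frac98d(y_i,z)\le\frac94$. Using $e^s\le1+s+s^2$ for $|s|\le1$,
$$
\begin{aligned}
32\log\sum_ip_ie^{r_i/32}&\le\sum_ip_ir_i+\tfrac1{32}\sum_ip_ir_i^2\\
&\le f(z)-\sum_ip_if(y_i)+\big(\tfrac1{16}+\tfrac{81}{2048}\big)V\le f(z)-f(x).
\end{aligned}
$$
Subtracting $f(z)$ proves the claim. ∎

### 5.3 Proof of Theorem 3

**Step 1: a partition of time.** Consider only the intervals of $\mathcal D$ that meet $[1,T]$. They form a binary forest with roots $(n,2n]$.

Let $\Delta_t=d(u_t,u_{t-1})$ for $2\le t\le T$, and $\Delta_t=0$ otherwise. For $I=(s,s+n]$, define
$$N(I)=(s-n,s+n],\qquad P(I)=\sum_{t\in N(I)}\Delta_t,\qquad \varepsilon_n=\frac1{\sqrt n}+\frac\zeta n.$$
Call $I$ *heavy* if $n\ge2$ and $P(I)>\varepsilon_n$. Let $\mathcal H$ be the set of heavy intervals, and let $\mathcal L$ be the set of maximal intervals that are not heavy.

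The members of $\mathcal L$ are disjoint and cover $[2,T]$. Each is a root or a child of a heavy interval, so
$$|\mathcal L|\le\lceil\log_2T\rceil+2|\mathcal H|.$$

The windows $W_I$, for $I\in\mathcal L$ with $|I|\ge2$, are pairwise disjoint subsets of $[2,T]$. To see this, note that $W_I\in\mathcal D$ and $N(W_I)\subseteq N(I)$. Hence $P(W_I)\le\varepsilon_n\le\varepsilon_{n/2}$, and $W_I$ is not heavy. It therefore lies inside one member of $\mathcal L$, necessarily the one immediately before $I$.

**Step 2: counting heavy intervals.** Each round belongs to $N(I)$ for at most two intervals $I$ of a given length. So there are at most $\min\{2P_T\sqrt n,\ T/n\}$ heavy intervals of length $n$. Summing the two geometric series gives
$$|\mathcal H|=O(T^{1/3}P_T^{2/3}). \tag{4}$$

We also have
$$\sum_{I\in\mathcal H}\frac{\zeta}{|I|}\le6P_T. \tag{5}$$
To prove this, select a shortest remaining heavy interval $I$. Delete every remaining heavy $J$ with $N(J)\cap N(I)\ne\emptyset$, including $I$, and repeat. One step deletes at most three intervals of each length at least $|I|$. Their contribution to (5) is at most $6\zeta/|I|\le6P(I)$. The selected sets $N(I)$ are disjoint, so (5) follows.

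**Step 3: aggregation.** Write $y_t=y_t^I$, where $I\in\mathcal L$ contains $t$. Redistributing weight never increases its total. By Lemma 2, the total weight after round $T$ is at most $\exp(-\frac1{32}\sum_{t=2}^Tf_t(x_t))$. Following the members of $\mathcal L$ in order shows that it is at least
$$\prod_{I\in\mathcal L}\pi(I)\cdot\exp\Big(-\tfrac1{32}\sum_{t=2}^T\ell_t(y_t)\Big).$$

The number $\log_2(1/\pi(I))$ counts the intervals that contain $I$ and share its start. For $I\in\mathcal L$, all of these except $I$ are heavy. Distinct members of $\mathcal L$ have distinct starts. Hence
$$\sum_{t=2}^T\big[f_t(x_t)-\ell_t(y_t)\big]\le32\,(|\mathcal L|+|\mathcal H|).$$

Put
$$\phi_t=f_t(y_t)-f_t(u_t)+\tfrac14d^2(y_t,u_t),\qquad E(W)=\sum_{t\in W}d^2(z_t,u_t).$$
By Cauchy–Schwarz, $\frac14d^2(y_t,u_t)+\frac1{16}d^2(y_t,z_t)\ge\frac1{20}d^2(z_t,u_t)$. The first round costs at most $2$, so
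$$\text{D-Reg}_T\le2+32(|\mathcal L|+|\mathcal H|)+\sum_{t=2}^T\phi_t-\tfrac1{20}E([2,T]). \tag{6}$$

**Step 4: the local learners.** Let $I=(s,s+n]\in\mathcal L$ with $n\ge2$. The comparator travels at most $\varepsilon_n$ on $W_I\cup I$. By (2),
$$d^2(a_I,u_{s+1})\le\frac{40}nE(W_I)+20\varepsilon_n^2.$$
Sum (1) with $\eta=4000/n$ and apply Lemma 1:
$$
\begin{aligned}
\sum_{t\in I,\,t\le T}\phi_t&\le\frac{5n}{8000}\big(d(a_I,u_{s+1})+2\varepsilon_n\big)^2+n(3\eta+\zeta^2\eta^2)\\
&\le\tfrac1{20}E(W_I)+O(1+\zeta^2/n).
\end{aligned}
$$
We always have $\phi_t\le3$. So the last term can be replaced by $O(1+\min\{n,\zeta^2/n\})$, and a singleton costs at most $3$.

The windows are disjoint, so the terms $\frac1{20}E(W_I)$ are cancelled by the last term of (6). Separating roots from children of heavy intervals, and using (5),
$$\sum_{I\in\mathcal L}\min\Big\{|I|,\frac{\zeta^2}{|I|}\Big\}\le\sum_{i\ge0}\min\{2^i,\zeta^22^{-i}\}+\sum_{I\in\mathcal H}\frac{4\zeta^2}{|I|}\le4\zeta+24\zeta P_T.$$
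Combining this with (4) and (6) proves the theorem. ∎

### 5.4 Proof of Theorem 7(b)

We hide the comparator inside a random chain of nested half-spaces. Each loss is glued from squared distances so that one batch of queries reveals only one more half-space.

We work at curvature $-1$ and rescale at the end. Set
$$L=\frac{\sqrt\kappa}7,\qquad b=\frac{10^{-5}}k,\qquad \delta=\frac{L}{12k},\qquad \tau=\Big\lfloor\frac{L}{k\log(1/b)}\Big\rfloor,\qquad M=k\tau.$$
Let $N$ be the least positive integer with $2^N\ge4(m+1)L$. Use the upper half-space model $\{(w,h):w\in\mathbb R^N,\ h>0\}$. Write $|\cdot|$ for the Euclidean norm and $\hat c=(c,0)$ for $c\in\mathbb R^N$. Let $\mathcal X$ be the hyperbolic ball of radius $3L$ around $o=(0,1)$.

After dividing distances by $7L$, the curvature is $-\kappa$ and the diameter is $6/7$. Part (a) then supplies the term $\Lambda(T,P)$. If $\tau=0$, the curvature term is $O(1+P)=O(\Lambda(T,P))$, and we are done. So assume $\tau\ge1$. Then $L\ge1$, $M\le L$ and $e^{-L}\le b^M\le b$.

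**Step 1: a random chain of half-spaces.** Let $\Xi$ be a maximal $\frac12$-separated subset of the unit ball of $\mathbb R^N$. Comparing volumes gives $|\Xi|\ge2^N$. Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $\Xi$, and define
$$c_j=5\sum_{l\le j}b^l\xi_l,\qquad B_j=\{x:|x-\hat c_j|\le b^j\},\qquad q_j=(c_j,e^{-2L}),\qquad u=q_M.$$
Given $\xi_1,\dots,\xi_{j-1}$, the $|\Xi|$ possible sets $B_j$ are disjoint. Also $d(o,q_j)\le|c_j|+2L\le3L$, so $q_j\in\mathcal X$.

Let $\psi_j$ be the hyperbolic distance to $\{x:|x-\hat c_j|\ge b^j\}$. This set is a hyperbolic half-space containing $o$. Hence $\psi_j$ is convex and 1-Lipschitz, vanishes outside $B_j$, and is at most $3L$ on $\mathcal X$.

The hyperbolic length element is $|dx|/h$, and $|x-\hat c_j|\ge h$. So $\log|x-\hat c_j|$ is 1-Lipschitz, which gives
$$\psi_j(x)\ge\log\frac{b^j}{|x-\hat c_j|}. \tag{7}$$
For $l\ge j$ we have $|c_l-c_j|\le6b^{j+1}$. Thus $u$ and, for $j<M$, all of $B_{j+1}$ lie within Euclidean distance $7b^{j+1}$ of $\hat c_j$. By (7), they lie in $\{\psi_j>2\}$.

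We claim that
$$\big|\tfrac12d^2(x,q_l)-\tfrac12d^2(x,q_j)\big|\le\delta/2\qquad\text{if }l\ge j,\ x\in\mathcal X,\ \psi_j(x)\le2. \tag{8}$$
For $x=(w,h)$, the distance formula is
$$\cosh d(x,q_j)=\frac{|x-\hat c_j|^2+e^{-4L}}{2he^{-2L}}.$$
By (7), $|x-\hat c_j|\ge e^{-2}b^j$. So the ratio $|x-\hat c_l|/|x-\hat c_j|$ lies in $[1-45b,1+45b]$, and the two values of $\log\cosh d$ differ by at most $180b$. On $[0,6L]$, the derivative of $s^2/2$ with respect to $\log\cosh s$ is $s\coth s\le7L$. Finally $1260Lb\le\delta/2$, which proves (8).

**Step 2: the losses.** An epoch has $\tau$ rounds and uses the comparator $u$. For its $t$-th round, put $i=(t-1)k$. Let $v_j=q_j$ for $i<j\le i+k$, and let $v_{i+k+1}=u$. Define
$$g_j=\tfrac12d^2(\cdot,v_j)+\delta\sum_{l=i+1}^{j-1}(\psi_l-1),\qquad i<j\le i+k+1.$$
Each $g_j$ is 1-strongly convex and $7L$-Lipschitz on $\mathcal X$. By (8), for $i<j\le i+k$,
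$$g_{j+1}<g_j\ \text{ where }\psi_j=0,\qquad g_{j+1}>g_j\ \text{ where }\tfrac32<\psi_j<2. \tag{9}$$

Set $F_{i+k+1}=g_{i+k+1}$. For $j=i+k,\dots,i+1$, define on $\mathcal X$
$$F_j=\begin{cases}\max\{g_j,g_{j+1}\}&\text{on }\{\psi_j<2\},\\ F_{j+1}&\text{on }\{\psi_j>\frac32\}.\end{cases}$$
We check by downward induction that $F_j$ is well defined and equals $g_j$ outside $B_j$. On the overlap of the two sets, $F_{j+1}=g_{j+1}$. For $j=i+k$ this is the definition, and otherwise it holds because the overlap misses $B_{j+1}$. Both claims now follow from (9).

The loss is $f_t=F_{i+1}$. The two sets in the definition are open, so $f_t$ is locally a maximum of functions $g_j$. Strong convexity and the Lipschitz bound are local properties along geodesics. Hence $f_t$ is 1-strongly convex and $7L$-Lipschitz. It has three further properties.

1. For $i<j\le i+k$, the restriction of $f_t$ to $\mathcal X\setminus B_j$ is determined by $\xi_1,\dots,\xi_j$. Indeed, on that set we may replace $F_j$ by $g_j$ in the recursion.
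2. We have $f_t(u)=g_{i+k+1}(u)\le3Lk\delta=L^2/4$. Everywhere on $\mathcal X$, $f_t\ge-k\delta\ge-L^2/12$.
3. If $x\notin B_{i+1}$, then $f_t(x)=\frac12d^2(x,q_{i+1})\ge L^2/2$. This holds because $\log|\cdot-\hat c_{i+1}|$ is 1-Lipschitz and $b^{i+1}\ge e^{-L}$.

**Step 3: what the learner sees.** Number the batches of the epoch $1,\dots,M$. Include each decision $x_t$ in the first batch of its round.

Consider a simulated run in which batch $j$ is answered with $F_j$ replaced by $g_j$. In this run, the points of batch $j$ are chosen independently of $\xi_j$. The possible sets $B_j$ are disjoint, so batch $j$ meets $B_j$ with probability at most $(m+1)/|\Xi|$.

By a union bound, with probability at least $3/4$ no batch $j$ meets $B_j$. On this event, the real run equals the simulated run, by property 1 and because $B_j$ is closed. By properties 2 and 3, the expected regret in each round is at least
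$$\frac34\cdot\frac{L^2}4-\frac14\cdot\frac{L^2}3\ge\frac{L^2}{10}.$$

**Step 4: repetition.** Divide distances by $7L$ and losses by $(7L)^2$. The losses now satisfy Assumption 2, and each round of an epoch costs at least $1/490$ in expectation.

Run $1+\lfloor P\rfloor$ independent epochs, stopping at round $T$ if necessary. The path length is at most $P$. In any remaining rounds, keep the last comparator $u$ and use the loss $\frac12d^2(\cdot,u)$, which gives nonnegative regret. The expected regret is at least
$$\tfrac1{490}\min\{T,\ \tau(1+\lfloor P\rfloor)\},\qquad\text{with }\ \tau=\Omega\Big(\frac{\sqrt\kappa}{k\log(2k)}\Big).$$
The losses were drawn independently of the learner, so some fixed realization attains this bound. ∎

## 6 Conclusion

The fast dynamic regret rate for strongly convex losses does not need linear structure or an enlarged domain. It holds, with a universal constant, in every Hadamard space. Negative curvature has a cost only when the losses are observed locally, and that cost is additive and linear in the path length.

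Three gaps remain. With $k$ batches, our bounds on the curvature term differ by a factor $\log(2k)$. With one gradient at the played point, we need to know $P$ and $\kappa$, and we lose a factor $\log(2+\kappa)$ on the term $\sqrt\kappa P$. Finally, the curvature lower bound uses a dimension that grows logarithmically, so the exact rate in a fixed dimension is open.

## A Proofs

In A.1 and A.2, fix $u$ and write $\phi(y)=f(y)-f(u)+\frac14d^2(y,u)$. Since $\operatorname{diam}\mathcal X\le2$, the function $\phi$ is 2-Lipschitz.

### A.1 Proof of Theorem 4

**Cases (a) and (b).** Let $y^+$ minimize $F=f+d^2(\cdot,y)/(2\eta)$. A minimizer exists by strong convexity and completeness in (a), and by compactness in (b).

There is a curve from $y^+$ to $u$ along which $F$ satisfies the inequality of Assumption 2 with $\lambda=1+1/\eta$. In (a), it is the geodesic. In (b), it is a generalized geodesic with base $y$, along which $\frac12d^2(\cdot,y)$ is 1-strongly convex (Ambrosio et al., 2008, Lemma 9.2.1).

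Letting the curve parameter tend to zero and using minimality gives
$$F(u)\ge F(y^+)+\tfrac12(1+1/\eta)\,d^2(y^+,u).$$
With $r=d(y,y^+)$, it follows that
$$\phi(y)\le\phi(y^+)+2r\le\frac{d^2(y,u)-d^2(y^+,u)}{2\eta}+2r-\frac{r^2}{2\eta}.$$
The last two terms sum to at most $2\eta$. This proves (1) with $\zeta=0$.

**Case (c).** Start the flow at $y_0=y$ and put $y^+=y_\eta$. The flow inequality with $y$ in place of $u$ gives $\frac12\frac d{ds}d^2(y_s,y)\le d(y_s,y)$. Hence $d(y_s,y)\le s$, and for almost every $s\le\eta$,
$$\phi(y)\le\phi(y_s)+2\eta\le-\tfrac12\tfrac d{ds}d^2(y_s,u)+2\eta.$$
Averaging over $s\in[0,\eta]$ proves (1) with $\zeta=0$.

In all cases, the regret bound follows from Theorem 3. ∎

### A.2 Proof of Theorem 5

We use the comparison inequality of Zhang and Sra (2016). On a Hadamard manifold of curvature at least $-\kappa$, for any tangent vector $\xi$ at $v$ and $D=d(v,u)$,
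$$d^2(\exp_v\xi,u)\le D^2-2\langle\xi,\exp_v^{-1}u\rangle+\sqrt\kappa D\coth(\sqrt\kappa D)\,\|\xi\|^2.$$
The coefficient of $\|\xi\|^2$ is at most $1+\sqrt\kappa D$. Projection onto $\mathcal X$ is nonexpansive.

Let $D_i=d(v_i,u)$. Strong convexity gives $f(v_i)-f(u)\le-\langle g_i,\exp_{v_i}^{-1}u\rangle-\frac12D_i^2$. Therefore
$$
\begin{aligned}
\phi(v_i)&\le\frac{k}{2\eta}(D_i^2-D_{i+1}^2)+\frac\eta{2k}(1+\sqrt\kappa D_i)-\frac{D_i^2}4\\
&\le\frac{k}{2\eta}(D_i^2-D_{i+1}^2)+\frac\eta2+\frac{\kappa\eta^2}{4k^2}.
\end{aligned}
$$
Since $d(v_i,y)\le\eta$, we have $\phi(y)\le\phi(v_i)+2\eta$. Averaging over $i=0,\dots,k-1$ proves (1) with $\zeta=\sqrt\kappa/k$.

The local learners take their $i$-th steps in one common batch. The first batch also supplies the values $f_t(y_t^I)$. Theorem 3 completes the proof. ∎

### A.3 Proof of Theorem 6

We use Reshetnyak's quadruple inequality (Sturm, 2003, Proposition 2.4). In a Hadamard space,
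$$u\mapsto d^2(x,u)-d^2(x',u)\quad\text{is }2d(x,x')\text{-Lipschitz}. \tag{10}$$
A prime denotes a value after the possible halving in Step 3. Set $n_0'=1+\zeta$ and $V_0'=0$. Put $u_0=u_1$, $D_s=d(x_s,u_s)$ and $\Delta_s=d(u_s,u_{s-1})$. If $P=0$, all terms involving $\Delta_s$ below are absent.

**Invariants.** Since $V_t\le4n_t$, the test $V_t>\Psi(n_t)$ implies $n_t>\max\{128,11\zeta\}$. So no halving brings the total weight below $1+\zeta$. Consequently $2\le n_t\le\bar n+1$.

We show by induction that $V_t'\le\Psi(n_t')$. Since $d(x_t,x_{t+1})\le4/n_t$, Minkowski's inequality gives $\sqrt{V_t}\le\sqrt{V_{t-1}'}+4$. As $n'_{t-1}=n_t-1$ and $\Psi\ge512$,
$$V_t\le2\Psi(n_t-1)\le4\Psi(n_t). \tag{11}$$
If the weights are halved, then $V_t'\le\Psi(n_t-1)\le\Psi(n_t/2)$. Otherwise $V_t'\le\Psi(n_t)$ by the test.

**A potential.** With the weights of round $t$ before halving, define
$$\Phi_t(u)=\tfrac18\sum_{s\le t}w_s\big[d^2(x_{t+1},u)-d^2(x_s,u)\big],\qquad \Phi_0'=0.$$
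Then
$$\Phi_{t-1}'(u)-\Phi_t(u)=\frac{n_t}8\big[d^2(x_t,u)-d^2(x_{t+1},u)\big].$$
For $t<T$, let $\theta_t\in\{0,\frac12\}$ be the fraction of weight discarded in round $t$. Set $\theta_T=1$. By Theorem 5, (1) holds with $\eta=4/n_t$. Summing it gives
$$
\begin{aligned}
\text{D-Reg}_T+\tfrac14\sum_{t=1}^TD_t^2\le{}&\sum_{t=2}^T\big[\Phi_{t-1}'(u_t)-\Phi_{t-1}'(u_{t-1})\big]\\
&-\sum_{t=1}^T\theta_t\Phi_t(u_t)+\sum_{t=1}^T\Big(\frac{12}{n_t}+\frac{16\zeta^2}{n_t^2}\Big).
\end{aligned}\tag{12}
$$

**The first sum.** By (10) and Cauchy–Schwarz, $\Phi_t'$ has Lipschitz constant at most $\frac14\sqrt{n_t'V_t'}=O(\sqrt{\bar n}+\zeta)$. The first sum is therefore $O(P\sqrt{\bar n})$.

**The second sum.** In round $t$, put $r_s=d(x_s,x_{t+1})$. By (10) and the inequality $d^2(x_{t+1},u_s)\ge\frac12r_s^2-D_s^2$,
$$-\Phi_t(u_t)\le\tfrac14\sum_sw_sD_s^2-\tfrac1{16}V_t+\tfrac14\sum_sw_sr_s\,d(u_s,u_t). \tag{13}$$
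Multiply by $\theta_t$ and sum over $t$. The total weight discarded from a round equals its initial weight. So the first terms of (13) total at most $\frac14\sum_{s=1}^TD_s^2+1+\zeta$. The sum of squares cancels against the left side of (12).

For the third terms, use $d(u_s,u_t)\le\sum_{s<l\le t}\Delta_l$, and fix $l$. Let $t_0<t_1<\cdots$ be the rounds $t\ge l$ with $\theta_t>0$. In round $t_j$, the rounds $s<l$ have total weight
$$m_j\le\min\{n_{t_j},\,2^{-j}(\bar n+1)\}.$$
By Cauchy–Schwarz and (11), the coefficient of $\Delta_l$ is at most
$$
\begin{aligned}
\sum_j\sqrt{m_jV_{t_j}}&=O\Big(\sum_j\big[\sqrt{m_j}+\zeta\min\{1,\sqrt{m_j}\}\big]\Big)\\
&=O\big(\sqrt{\bar n}+\zeta\log(2\bar n)\big)=O\big(\sqrt{\bar n}+\zeta\log(2+\zeta)\big).
\end{aligned}
$$

**The third sum.** Let $h(n)=12\log n-16\zeta^2/n$. The $t$-th summand is at most $h(n_t)-h(n_t-1)$. Telescoping bounds the sum by $12\log(1+T)+16\zeta$, plus
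$$h(n_t)-h(n_t/2)\le\Psi(n_t)/32$$
for each halving at a round $t<T$.

If $V_t>\Psi(n_t)$, this cost is cancelled by the term $-\theta_tV_t/16$ from (13). Every other halving discards weight more than $\bar n/2$. There are $O(1+T/\bar n)$ of these, and each costs $O(1)$ because $\bar n\ge\zeta^2$.

Altogether,
$$\text{D-Reg}_T=O\Big(\log(2T)+\zeta+\frac T{\bar n}+P\sqrt{\bar n}+\zeta P\log(2+\zeta)\Big).$$
Substituting $\bar n$ and using $P\le T^{1/3}P^{2/3}$ proves the theorem. ∎

### A.4 Proof of Theorem 7(a) and (c)

**Part (a).** We place the classical one-dimensional constructions on a geodesic. Take $z_-,z_+\in\mathcal X$ at distance $2h$, with $\frac18\le h\le\frac12$. Use the losses $f_t=\frac12d^2(\cdot,z_{\sigma_t})$ for random signs $\sigma_t$. They satisfy Assumption 2. By the triangle inequality, for every $x\in\mathcal X$ and $q\in[0,1]$,
$$\tfrac q2d^2(x,z_+)+\tfrac{1-q}2d^2(x,z_-)\ge2h^2q(1-q). \tag{14}$$

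First draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the signs be independent with $\Pr(\sigma_t=+)=\theta$. The fixed comparator $\gamma_{z_-,z_+}(\theta)$ has expected loss $2h^2\,\mathbb E[\theta(1-\theta)]$. Let $q_t$ be the posterior mean of $\theta$ before round $t$. By (14), the expected regret in that round is at least
$$2h^2\,\mathbb E(\theta-q_t)^2=\frac{h^2}{3(t+1)}.$$
Summing gives $\Omega(\log(2T))$.

Next suppose $K=\lfloor T^{1/3}P^{2/3}\rfloor\ge1$, since otherwise the first bound suffices. Use independent uniform signs on $K$ blocks of length $n=\lfloor T/K\rfloor$. By (14), the learner's expected loss is at least $h^2/2$ per round.

On each block, place the comparator on the geodesic at distance $\varepsilon=h/\sqrt{2n}$ from the midpoint, on the side of the majority sign. Khintchine's inequality gives $\mathbb E|\sum_t\sigma_t|\ge\sqrt{n/2}$. So the expected regret per block is at least
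$$h\varepsilon\sqrt{n/2}-n\varepsilon^2/2=h^2/4.$$
The path length is at most $2\varepsilon K\le K^{3/2}/\sqrt T\le P$. Pad the remaining rounds as in Section 5.4. This gives $\Omega(T^{1/3}P^{2/3})$.

**Part (c).** Assume $P>0$ and put $n=\lceil\sqrt{T/P}\rceil$. Let $\mathcal X=[-\frac1{2n},\frac1{2n}]^n$ with the $\ell_\infty$ metric, and take line segments as the fixed geodesics. Let $i(t)$ cycle through the coordinates. With independent uniform signs $\sigma_t$, set
$$f_t(x)=\tfrac12\|x\|_2^2-\tfrac12\sigma_tx_{i(t)}.$$
These losses satisfy Assumption 2, because $\|\nabla f_t\|_1\le1$ and $\|\cdot\|_2\ge\|\cdot\|_\infty$. The learner's expected loss is nonnegative.

On each block of $n$ rounds, take the comparator whose coordinate $i(t)$ equals $\sigma_t/(2n)$. Its loss is $-1/(8n)$ per round, and its path length is at most $T/n^2\le P$. The expected regret is at least $T/(8n)\ge\sqrt{TP}/16$. ∎
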